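\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\ZZ{\mathbb{Z}}
\def\ep{\varepsilon}

\begin{document}

\title{Perpetual opinion reversal under random activation:\\ the critical number of unlinked anti-conformists is four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary opinions on an undirected network whose agents are called at random, for instance one at a time or independently. A called conformist says `yes' if enough of her neighbors do, and a called anti-conformist if few enough do. No two anti-conformists are linked. We show that with at most three anti-conformists, on every network and in every absorbing class, the number of conformists who keep changing opinion is at most the number of links of the anti-conformists. With four, no bound in terms of these links exists. For all large $n$ and $\Delta$, we construct a network with $\Theta(n)$ agents and degrees at most $\Delta$, made of majority followers and four anti-conformists of bounded degree, with an absorbing class in which all but $O(n/\Delta+\sqrt n)$ agents swing forever between unanimous `yes' and unanimous `no'. This order is optimal. On suitable networks of bounded degree, four anti-conformists can also make the society iterate any Boolean circuit without error, despite the random timing. For a sufficiently large fixed degree bound, deciding whether a state belongs to an absorbing class is polynomial with three anti-conformists and PSPACE-complete with four.
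\end{abstract}

\section{Introduction}

This paper is about the long-run effect of a handful of anti-conformists on a large conformist society. On an undirected network, conformists who follow threshold rules and revise at random times eventually stop changing their minds. An anti-conformist can prevent this around her: she abandons the opinion that her neighbors have copied from her, and they copy her again. It is much less clear how far the disturbance can travel, because each conformist who passes it on is held back by the very agents she influences.

\citet{GPR} find all absorbing classes of a society in which everybody observes the total number of `yes', and agents of the same type share their influenceability parameters. They obtain cycles, chaos (every set of `yes'-agents occurs) and opinion reversal, and they single out the question whether a tiny group of anti-conformists can matter. Their reversal takes place once: the conformists move to the opposite opinion and stay there. On general networks, one nonconformist is known to have only a local effect under simultaneous updating \citep{HC}, and there are sufficient conditions for convergence to an equilibrium \citep{ACFV}.

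\bigskip

Our aim is to understand the absorbing classes when each agent counts the `yes' among her neighbors. Agents use threshold rules and are called at random, and we assume that no two anti-conformists are neighbors. We address three questions. {\it How many anti-conformists with a bounded number of neighbors does it take to keep an arbitrarily large society from settling? Can they reverse almost all of it, again and again? Can the absorbing classes still be described?}

The answer to the first question is four. With at most three anti-conformists, the conformists' part of any absorbing class lies in an interval of sets whose dimension is at most the number of links of the anti-conformists (Theorem~\ref{th:three}). Whatever the network, the thresholds and the initial state, all the other conformists almost surely freeze.

Four anti-conformists of bounded degree can instead make almost the whole of a suitably wired society alternate forever between the two opinions, even though everybody else follows the plain majority rule (Theorem~\ref{th:four}). This behavior is an absorbing class, so no unlucky order of revisions can stop it. We also determine, up to a constant factor, how close to unanimity such swings can come (Proposition~\ref{pr:opt}).

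The third question has the same threshold. On networks of bounded degree with three anti-conformists, absorbing classes have bounded size. With four, they can reproduce the limit cycle of any Boolean circuit, and recognizing their states is PSPACE-complete once the degree bound is large enough (Theorem~\ref{th:univ} and Corollary~\ref{co:pspace}).

\bigskip

Section~\ref{sec:model} presents the model and a confinement principle. Section~\ref{sec:conv} states and discusses the results. Section~\ref{sec:lit} reviews the literature, and Section~\ref{sec:concl} concludes. The three theorems are proved in the appendix.

\section{The model}\label{sec:model}

\subsection{Description of the model}

A society is a finite simple undirected graph on a set $N=N^c\cup N^a$ of {\it conformists} and {\it anti-conformists}, with an integer threshold $\theta_i$ for each agent. We write $n^a=|N^a|$, $d_i$ for the degree of $i$, $e(K)$ for the number of links inside $K$, and $e(K,K')$ for the number of links between disjoint sets. Unless stated otherwise, we assume:
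\begin{center}
(U)\quad no link joins two anti-conformists.
\end{center}
The number of links of the anti-conformists is $L=e(N^c,N^a)$.

A {\it state} is the set $S$ of agents saying `yes', and $s_i(S)$ is the number of neighbors of $i$ in $S$. A conformist {\it prefers} `yes' if $s_i(S)\geq\theta_i$, and an anti-conformist prefers `yes' if $s_i(S)<\theta_i$. Otherwise they prefer `no'. An agent is {\it content} if she holds her preferred opinion. In a {\it majority society} all degrees are odd and $\theta_i=(d_i+1)/2$. Then conformists follow the majority of their neighbors, anti-conformists follow the minority, and ties never occur.

In each period a random set of agents is {\it called}, independently of the past and with a fixed law. The called agents simultaneously adopt their preferred opinions. We assume that the law is {\it hereditary}: every singleton has positive probability, and so does every nonempty subset of a set of positive probability. The main examples are the {\it sequential law}, which calls one uniformly chosen agent, and the {\it independent laws}, which call each agent $i$ independently with a probability $q_i\in\left]0,1\right[$.

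This defines a Markov chain on $2^N$. An {\it absorbing class} is a collection $\cC$ of mutually reachable states that the chain cannot leave. Almost surely the chain enters such a class and visits each of its states infinitely often. An agent is {\it unsettled} in $\cC$ if her opinion is not constant on $\cC$.

\subsection{Basic properties of the transitions}

Write a state as $(X,\alpha)$, with conformist part $X\subseteq N^c$ and anti-conformist part $\alpha\subseteq N^a$. Starting from $X$ and keeping $\alpha$ fixed, delete one at a time members who prefer `no', until there is none. Denote the result by $X{\downarrow}\alpha$. Dually, $X{\uparrow}\alpha$ is obtained by adding conformists who prefer `yes'. Since the conformists' rules are monotone, we have the following facts.
\begin{itemize}
\item[(F1)] If $(X,\alpha)$ lies in an absorbing class, so do $(X{\downarrow}\alpha,\alpha)$ and $(X{\uparrow}\alpha,\alpha)$.
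\item[(F2)] Once the conformist part contains $X{\downarrow}\alpha$, it continues to do so as long as the anti-conformist part contains $\alpha$. Dually, once it is contained in $X{\uparrow}\alpha$, it remains so as long as the anti-conformist part is contained in $\alpha$.
\end{itemize}
For an absorbing class $\cC$, let $\cA$ be the collection of its anti-conformist parts.

\begin{Lemma}[confinement principle]\label{le:conf}
Suppose that $\cA$ has a least element $\alpha^-$ and a greatest element $\alpha^+$ for inclusion. Then $\cC$ has a least conformist part $X^-$ and a greatest one $X^+$, and $|X^+\setminus X^-|\leq L$. This does not require (U).
\end{Lemma}
\begin{proof}
Take $(X,\alpha^-)$ and $(X',\alpha^+)$ in $\cC$, and put $X^-=X{\downarrow}\alpha^-$ and $X^+=X'{\uparrow}\alpha^+$. By (F1) and (F2), these are the least and the greatest conformist parts. By (F2), $X^-{\uparrow}\alpha^+$ contains every conformist part. It is also contained in $X^+$, because no conformist outside $X^+$ prefers `yes' at $(X^+,\alpha^+)$. Hence $X^-{\uparrow}\alpha^+=X^+$, and dually $X^+{\downarrow}\alpha^-=X^-$.

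Let $K=X^+\setminus X^-$. In the first process each $i\in K$ is added while seeing at least $\theta_i$ `yes'. In the second she is deleted while seeing at most $\theta_i-1$. Summing over $K$ counts each link inside $K$ once in each process, so
\[
e(K,X^-)+e(K)+e(K,\alpha^+)\ \geq\ \sum_{i\in K}\theta_i\ \geq\ e(K,X^-)+e(K)+e(K,\alpha^-)+|K|.
\]
Thus $|K|\leq e(K,\alpha^+\setminus\alpha^-)\leq L$.
\end{proof}

\subsection{Relation with the anonymous model}

In \citet{GPR}, an agent says `yes' with a probability that depends on the number of `yes' in the whole society. Here influence is anonymous within each neighborhood, and the probability jumps from one extreme to the other at a threshold, as in \citet{Gra}. Randomness comes from the timing alone. Under an independent law, the transition probabilities are again products over the agents. Neither model contains the other.

Threshold rules have the advantage of isolating the effect of anti-conformism. Indeed, Lemma~\ref{le:conf} with $N^a=\emptyset$ recovers the known fact that every absorbing class of a conformist society is a single state.

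\section{Convergence of the model}\label{sec:conv}

\subsection{The case of at most three anti-conformists}

\begin{Theorem}\label{th:three}
Consider a society satisfying (U), with arbitrary thresholds and a hereditary law. Suppose that $n^a\leq3$, or that all anti-conformists have the same neighbors. Then every absorbing class has a least conformist part $X^-$ and a greatest one $X^+$, and $|X^+\setminus X^-|\leq L$. In particular, at most $L$ conformists are unsettled.
\end{Theorem}

The proof is in Appendix~\ref{ap:three}. We make two comments.
\begin{enumerate}
\item The bound is attained by the majority society on a star with an anti-conformist center and an odd number of leaves.
\item The second case is the counterpart of anonymity, since the anti-conformists all watch the same count. It allows any number of them. More generally, Lemma~\ref{le:conf} shows that anti-conformists who recurrently agree on `yes' and recurrently agree on `no' cannot unsettle more than $L$ conformists.
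\end{enumerate}

\subsection{The case of four anti-conformists: reversal and chaos}

\begin{Theorem}\label{th:four}
There is an absolute constant $C$ with the following property. For all integers $n,\Delta\geq C$, there is a connected majority society satisfying (U), with between $n$ and $Cn$ agents and all degrees at most $\Delta$, and a set $F$ of conformists, such that:
\begin{enumerate}
\item there are exactly four anti-conformists, each of degree at most $C$;
\item $|N\setminus F|\leq C(n/\Delta+\sqrt n)$;
\item under every hereditary law, some absorbing class $\cC$ satisfies $\{S\cap F\mid S\in\cC\}=2^F$;
\item under the sequential law, from any state of this class, each of the events $F\subseteq S$ and $F\cap S=\emptyset$ is reached in expected time at most $n^C$.
\end{enumerate}
\end{Theorem}

Thus the class is chaotic on $F$ in the sense of \citet{GPR}, and the agents of $F$ pass infinitely often from one consensus to the other. With degrees bounded by a large enough constant, $F$ contains 99\% of the society. With degrees of order $\sqrt n$, it contains all but $O(\sqrt n)$ agents. Item 4 shows that the reversals do not depend on exponentially rare events.

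The construction, given in Appendix~\ref{ap:constr}, resembles a gear train. Its basic part is a ring of conformists, half of whom say `yes'. A periodic influence makes the `yes' half travel around the ring. Because the ring stays balanced, the agents who turn it feel only a small varying pull. Yet a stretch of the ring swings fully from `no' to `yes', slowly but strongly enough to turn two further rings. The four anti-conformists turn the first ring of a tree of such rings. Thresholds are chosen so that each ring waits for those it drives, which makes the timing irrelevant.

The number of agents left out of the reversal cannot be reduced by more than a constant factor.

\begin{Proposition}\label{pr:opt}
Consider a majority society with $n$ agents and degrees at most $\Delta$, under (U) and a hereditary law. If an absorbing class contains a state with at most $\delta$ `yes' and a state with at most $\delta$ `no', then
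\[
n\leq 2\delta+2L+\delta\min(\Delta,2\delta).
\]
In particular, $\delta=\Omega(n/\Delta+\sqrt n)$ when $L\leq n/4$.
\end{Proposition}
\begin{proof}
By (F1), the class contains a state $S$ with $|S|\leq\delta$ in which all conformists of $S$ are content. Their degrees are therefore less than $2\delta$. Follow a path from $S$ to a state with at most $\delta$ `no'. Let $W$ be the set of conformists outside $S$ who say `yes' at some time on this path. Since $n^a\leq L$, we have $|W|\geq n-2\delta-L$.

Order $W$ by the time of the first `yes', breaking ties arbitrarily. A strict majority of the neighbors of $i\in W$ belong to $S\cup N^a$ or precede $i$ in $W$. They outnumber her later neighbors in $W$ by at least one. Summing over $W$, the links inside $W$ cancel, and $|W|\leq e(W,S\cup N^a)\leq L+\delta\min(\Delta,2\delta)$.
\end{proof}

\subsection{The case of four anti-conformists: arbitrary dynamics}

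Call a map $f:\{0,1\}^q\to\{0,1\}^q$ {\it sparse} if each coordinate $f_v$ depends on exactly one or two variables, and at most two coordinates depend on any given variable.

\begin{Theorem}\label{th:univ}
There is an absolute constant $C$ with the following property. Given a sparse $f$ and $x\in\{0,1\}^q$, one can construct in polynomial time a connected majority society satisfying (U), with four anti-conformists, at most $Cq$ agents and degrees at most $C$, together with a state $S_0$ and agents $y_v^0,y_v^1$ $(1\leq v\leq q)$, such that under every hereditary law:
\begin{enumerate}
\item Starting from $S_0$, time almost surely splits into finite consecutive rounds $t=0,1,\ldots$. In round $t$, the agents $y_v^c$ with $c\neq f^t(x)_v$ always say `no', and at some moment all those with $c=f^t(x)_v$ say `yes'.
\item $S_0$ belongs to an absorbing class if and only if $x$ is a periodic point of $f$.
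\end{enumerate}
\end{Theorem}

Sparseness is not a real restriction. Let a map $g$ of a cube into itself be computed by a Boolean circuit. By inserting copy gates, arrange the circuit in $D$ layers with fan-out at most two, and identify its outputs with its inputs. Updating all gates at once defines a sparse map $f$ of polynomial size. If $\widehat x$ lists the input $x$ and the values of the inner gates on this input, then $f^D(\widehat x)=\widehat{g(x)}$. Hence every cyclic sequence of distinct binary vectors can be displayed by an absorbing class.

\begin{Corollary}\label{co:pspace}
Fix $\Delta$, and consider majority societies satisfying (U) with degrees at most $\Delta$, under the sequential law or an independent law. Deciding whether a given state belongs to an absorbing class takes polynomial time if $n^a\leq3$. It is PSPACE-complete for $n^a=4$ if $\Delta\geq C$.
\end{Corollary}
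\begin{proof}
If $n^a\leq3$, Theorem~\ref{th:three} leaves at most $3\Delta+3$ unsettled agents. Explore the states reachable from the given one, and reject as soon as more than $3\Delta+3$ agents have been found able to change. Otherwise there are at most $2^{3\Delta+3}$ such states, and we test whether they are mutually reachable.

In general the problem is in PSPACE, since reachability is. For hardness, take a halting deterministic machine working in polynomial space, with initial configuration $x$. Let $g$ be its transition map, modified to send accepting configurations to $x$ and to fix rejecting ones. The machine accepts if and only if $\widehat x$ is periodic for the associated sparse map. Apply Theorem~\ref{th:univ}.
\end{proof}

\section{Related literature}\label{sec:lit}

Under simultaneous updating, conformist threshold networks have period at most two \citep{GO,PS}. \citet{RRC} prove convergence under asynchronous updating when all agents are of the same type. For mixed societies in which everybody observes everybody, see \citet{GPR}, \citet{GL} and \citet{RR}. \citet{ACFV} give cohesiveness conditions under which a mixed network has an equilibrium that is reachable from every state. Theorem~\ref{th:three} needs no condition on the network of conformists, and it also applies when no equilibrium exists. \citet{JP} show that few anti-conformists can decide the outcome of an irreversible adoption process.

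The closest result is due to \citet{HC}, who treat one nonconformist under simultaneous updating. They show that agents who are not her neighbors eventually have period at most two. If she is an anti-conformist and the graph has no loops, only the periods $1,2,4,5,6,10$ occur. They also note that arbitrary thresholds can be simulated by majority agents, a device we use.

PSPACE-completeness of majority dynamics is known for directed networks \citep{CLPT} and for undirected networks with a prescribed block-sequential schedule \citep{GMST}; see also \citet{RT}. There, the orientation or the schedule sustains the activity throughout the network. In our setting the links are symmetric, the schedule is random, and four agents of bounded degree sustain all of it.

Several ideas in the proofs come from elsewhere. Fact (F2) is the no-passing property of \citet{Mid}, and the first half of Lemma~\ref{le:conf} is a form of the return-point memory of \citet{Set}. The counting in Proposition~\ref{pr:opt} is standard for dynamic monopolies \citep{Pel}. Moving a pattern with three phases is the principle of charge-coupled devices \citep{BS}. Waiting for acknowledgments, and computing with two wires per bit and one gate per input pattern, are techniques of asynchronous circuit design \citep{MB,SF}. Using feedback to save inverters goes back to \citet{Huf}. These circuits have directed wires and a power supply at every gate, and our construction has to do without both.

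\section{Concluding remarks}\label{sec:concl}

For threshold agents under a hereditary law, three unlinked anti-conformists unsettle at most as many conformists as they have links. Four can unsettle almost everybody, and can produce arbitrary dynamics. The results for four agents concern designed networks and initial states, and the constants are large. They show that no general stability guarantee can rest on the number and degrees of the anti-conformists alone once there are four of them. They do not describe typical networks.

We have not determined the critical number without (U). Under the sequential law it is three or four. Indeed, let $n^a=2$. If $\emptyset,N^a\in\cA$, Lemma~\ref{le:conf} applies. Otherwise, throughout the class, each conformist neighbor $i$ of $N^a$ sees either $t_i$ or $t_i+1$ anti-conformists saying `yes', for some $t_i$. In the manner of \citet{HC}, put $\eta_i=\theta_i-t_i-1$ for these agents and $\eta_i=\theta_i-\frac12$ for the other conformists. Then $e(X)-\sum_{i\in X}\eta_i$ never decreases, and it increases whenever one of the latter changes opinion. So at most $L$ conformists are unsettled. The case of three anti-conformists with links among them remains open.

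\appendix
\section{Proof of Theorem~\ref{th:three}}\label{ap:three}

By (U), the preference of an anti-conformist depends only on the conformist part. Moreover, an anti-conformist who is unsettled in $\cC$ prefers `yes' at some state of $\cC$.

We first observe that if $\cA$ has a least element, it has a greatest one. Indeed, (F1) and (F2) then give a state of $\cC$ with least conformist part. There all unsettled anti-conformists prefer `yes', and calling them one by one produces a greatest element of $\cA$. The converse is symmetric. By Lemma~\ref{le:conf}, it suffices to find one of the two elements.

If all anti-conformists have the same neighbors, take a state of $\cC$ where their common count is smallest. The same argument gives a greatest element.

Now let $n^a\leq3$, and suppose that $\cA$ has neither a least nor a greatest element. In particular, $\emptyset,N^a\notin\cA$.

\medskip
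\noindent{\it Step 1: reduction to a hexagon.} If two anti-conformists were discontent at a state of $\cC$, calling them singly would put a two-dimensional face of the cube $2^{N^a}$ inside $\cA$. Every such face contains $\emptyset$ or $N^a$. So at most one anti-conformist changes in each transition. Since $|\cA|\geq2$, it follows that $n^a=3$ and that the anti-conformist part walks on the hexagon
\[
\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \{3\},\ \{1,3\}.
\]
An arc of at most three vertices has a least or a greatest element, so $\cA$ contains four consecutive vertices.

Repeat periodically a closed path through all states of $\cC$, and lift the walk on the hexagon to $\ZZ$. Either the lifted walk drifts to infinity, or it is periodic and travels in both directions between two points at distance three. One of any two such points represents a singleton. In both cases, some stretch of the walk leads from a singleton to a point at distance three. Take a minimal such stretch. After renaming the agents, it starts at $\{1\}$, ends at $\{2,3\}$, and visits only $\{1,2\}$ and $\{2\}$ in between.

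\medskip
\noindent{\it Step 2: a state exactly at the threshold.} At the start of the stretch agent 1 prefers `yes', since otherwise $\emptyset\in\cA$. Later she changes to `no'. Let $S\to S'$ be the first transition after which she prefers `no'. The anti-conformist part of $S'$ is $\{1,2\}$, and $s_1(S)<\theta_1\leq s_1(S')$.

Remove from the called set, one at a time, conformists who change to `yes' in this transition. Each removal lowers the resulting count of agent 1 by at most one, and removing them all makes it less than $\theta_1$. As the law is hereditary, we obtain a state $(X,\{1,2\})\in\cC$ with $X\subseteq S'$ and $s_1(X)=\theta_1$.

\medskip
\noindent{\it Step 3: contradiction.} Put $X'=X{\downarrow}\{2\}$. By (F2), all states of the stretch from $S'$ on contain $X'$. Agent 3 prefers `yes' at the last but one of them, hence also at $X'$.

We claim that $(X',\{1,2\})\in\cC$. If $X\setminus X'$ contains no neighbor of agent 1, the deletions leading from $X$ to $X'$ are also possible while she says `yes'. Otherwise, call agent 1, who changes to `no', carry out the deletions, and call her again. She returns to `yes' because $s_1(X')<\theta_1$. This proves the claim. Calling agent 3 now gives $N^a\in\cA$, a contradiction. \qed

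\section{Proofs of Theorems~\ref{th:four} and \ref{th:univ}}\label{ap:constr}

The society consists of a {\it motor} of fixed size, which contains the four anti-conformists, and a rooted tree of {\it units}, made of conformists. We allow arbitrary thresholds until Section~\ref{ap:maj}. Two sets of agents are {\it joined} if all links between them are present. For an integer $k$, let $\ep_k$ be `yes' if $k$ is even and `no' if $k$ is odd.

\subsection{Rings and cells}

Each unit is a ring or a cell, and has a {\it width} $m\geq1$. Each of its agents has a {\it color} in $\ZZ_3$ and a {\it lane} in $\ZZ_{25}$. The root is a ring of width 1. For a given unit, $\mu$ denotes the width of its parent, with $\mu=1$ for the root. The {\it input} $\phi$ of an agent is her number of `yes' neighbors in the parent, or in the motor in the case of the root. We shall always have $0\leq\phi\leq25\mu$.

For each $k\geq0$ we define below what it means for a unit to be in {\it position} $k$. In that position, some agents of color $k$ are {\it active} and may hold any opinions, while all other opinions are prescribed. An active agent has {\it switched} if she says $\ep_k$. The unit is {\it complete} if all its active agents have switched. It will be clear that a complete unit in position $k$ is also in position $k+1$, with no agent switched.

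\paragraph{Rings.} A ring of width $m$ has groups $G_g$, $g\in\ZZ_{153}$. The group $G_g$ has color $g$ modulo 3, contains $m$ agents in each lane, has no internal link, and is joined to $G_{g-2}$ and $G_{g+2}$. In position $k$, the group $G_k$ is active, and $G_g$ says $\ep_g$ for $k-153<g<k$.

A ring with children has one or two child rings of width $m$, or one child ring of width $2m$, or, if $m=1$, one child cell. Let $\Lambda$ be the total width of the children. For $r\in\ZZ_3$, {\it port} $r$ is the union of the 25 groups $G_{51r+2s}$, $0\leq s\leq24$. Each agent of port $r$ is linked to all agents of the children who have color $r$ and the same lane as she does.

In a ring without children, each agent of $G_0$ has $2m$ private neighbors of degree 1 and threshold 1, called {\it followers}, and we put $\Lambda=2m$. Followers are not part of the unit, and their opinions are unrestricted. In all cases
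\begin{equation}\label{eq:w}
\mu\leq m\qquad\text{and}\qquad\Lambda\leq4\mu.
\end{equation}

\paragraph{Cells.} Cells are used only for Theorem~\ref{th:univ}. Write $x^t=f^t(x)$. There is one cell for each coordinate $v$. Cells have width 1 and no children, and they all lie at the same depth. Cell $v$ has the following groups:
\begin{itemize}
\item $U_v^0,U_v^1$, of color 0;
\item $M_v^\beta$, of color 2, for each assignment $\beta$ of the variables on which $f_v$ depends;
\item $V_v^0,V_v^1$, of color 1.
\end{itemize}
Each group has one agent per lane, and inside a group lane $\lambda$ is linked to lanes $\lambda\pm1,\ldots,\lambda\pm4$. We draw the arrows
\[
V_v^c\to U_v^c,\qquad U_u^{\beta_u}\to M_v^\beta\ \text{ for each variable $u$ of $f_v$},\qquad M_v^\beta\to V_v^{f_v(\beta)}.
\]
An arrow stands for undirected links from each lane $\lambda$ of its tail to lanes $\lambda,\ldots,\lambda+5$ of its head. It gives six neighbors to each agent of both groups. The threshold is $20+6\kappa$, where $\kappa$ is the number of variables of $f_v$ for agents of $M_v^\beta$, and $\kappa=1$ for the others.

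For even $k\geq-2$, define a group $H_k$ of color $k$ in cell $v$ by
\[
H_{6t-2}=V_v^{x^t_v},\qquad H_{6t}=U_v^{x^t_v},\qquad H_{6t+2}=M_v^{\beta}\ \text{ with $\beta$ the restriction of $x^t$}.
\]
In an even position $k$, $H_{k-2}$ says `yes' and $H_k$ is active. In an odd position $k$, $H_{k-1}$ says `yes' and $H_{k-3}$ is active. All other groups say `no'.

\paragraph{Loads and ring thresholds.} Consider a ring of width $m$ in position $k$. Of its 51 groups of a given color, 50 inactive ones alternate between `yes' and `no'. So the number of `yes' of a given color and lane is $25m+\zeta$, with $0\leq\zeta\leq m$. For color $k$, $\zeta$ counts the active agents of that lane who say `yes'. The same holds for a cell, without the term $25m$.

Hence, when the children are in some position, an agent of a port sees $\omega+z$ `yes' among them, where $\omega=25\Lambda$ for child rings, $\omega=0$ for a cell, and $0\leq z\leq\Lambda$. We call $z$ her {\it load}. For an agent with followers, $\omega=0$ and $z$ is the number of her followers saying `yes'. For all other ring agents, $\omega=z=0$.

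The threshold of a ring agent is $25m+\omega+\tau$, where
\[
\tau=\begin{cases}
20\mu+\Lambda&\text{in the groups $G_{51r+40}$ of a ring with children},\\
4\mu+1&\text{in the groups $G_{51r+42}$ of a ring with children},\\
10\mu&\text{otherwise.}
\end{cases}
\]
Let $\rho^*(k')$ be 40 for even $k'$ and 42 for odd $k'$. A ring with children is at a {\it checkpoint} if its position has the form $k=51k'+\rho^*(k')$. Then $\ep_k=\ep_{k'}$. The {\it target} load is $\Lambda$ if $k$ is even and 0 if $k$ is odd.

We use the following terms for a unit in position $k$.
\begin{itemize}
\item Its input is {\it regular} if, for $g\in\{k-1,k-2\}$, the agents of color $g$ have $\phi\geq24\mu$ when $g$ is even and $\phi=0$ when $g$ is odd.
\item The unit is {\it ready} if its agents of color $k$ have $\phi\geq20\mu$ when $k$ is even and $\phi\leq4\mu$ when $k$ is odd.
\item An active agent is {\it held} if she has $\phi\leq20\mu$ when $k$ is even and $\phi\geq4\mu$ when $k$ is odd.
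\end{itemize}

\begin{Lemma}\label{le:unit}
Let a unit be in position $k$ with regular input. For a ring, assume that the loads lie in $[0,\Lambda]$. For a cell, assume that all cells are in position $k$. Then:
\begin{enumerate}
\item[(i)] Inactive agents are content.
\item[(ii)] If the unit is ready, every active agent prefers $\ep_k$, provided, at a checkpoint, that her load is at its target.
\item[(iii)] At a checkpoint, a held agent prefers $\ep_k$ only if her load is at its target.
\end{enumerate}
\end{Lemma}
\begin{proof}
{\it Rings.} An agent with $R$ `yes' neighbors in her own ring prefers `yes' if and only if $(R-25m)+\phi+z\geq\tau$. By (\ref{eq:w}), we have $z\leq4\mu<\tau\leq24\mu$ and $\phi\leq25m$. So she is content if both adjacent groups share her opinion. This covers all inactive groups except $G_{k\pm1}$ and $G_{k\pm2}$.

Each of these four groups agrees with one adjacent group. The groups $G_{k-1},G_{k+2}$ have color $k-1$ and opinion $\ep_{k-1}$. The groups $G_{k-2},G_{k+1}$ have color $k-2$ and opinion $\ep_{k-2}$. By regularity, those saying `yes' have $R\geq25m$ and $\phi\geq24\mu$, and those saying `no' have $R\leq25m$ and $\phi=0$. This proves (i).

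The two groups adjacent to $G_k$ disagree, so an active agent prefers `yes' if and only if $\phi+z\geq\tau$. Away from checkpoints, $\tau\leq10\mu$ for even $k$ and $\tau\geq10\mu$ for odd $k$, which gives (ii). At a checkpoint, $\tau=20\mu+\Lambda$ for even $k$ and $\tau=4\mu+1$ for odd $k$, which gives (ii) and (iii).

{\it Cells.} Let $j$ be the even number in $\{k-1,k\}$. Call the groups $H_{j-2}$ and $H_j$ of all cells {\it live}. Only live groups contain `yes'-agents. Any group has at most $\kappa$ arrows from live groups and at most two arrows to live groups.

Agents of color $j+2$ have input 0, so they see at most $6\kappa+12$ `yes' and are content. A non-live group of color $j$ has at most $\kappa-1$ arrows from live groups, and none to them. A non-live group of color $j-2$ has no arrow from a live group. It can have an arrow to a live group only if it is some $M_v^\beta$ with $\kappa=2$, since a nonconstant function of one variable is injective, and then it has just one. In both cases its agents see at most $25+6(\kappa-1)<20+6\kappa$ `yes'. The agents of an inactive live group see at least $24+8\geq20+6\kappa$. This proves (i).

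In a ready cell, an active agent sees at least $20+6\kappa$ `yes' if $k$ is even, and at most $4+8+12<26$ if $k$ is odd. This proves (ii). Cells have no checkpoints.
\end{proof}

\subsection{Transmission through the tree}

Let a ring with children be in position $51k'+\rho$, with $0\leq\rho\leq50$, and let its children be in position $k'$. Write $\rho^*=\rho^*(k')$, and call $G_{51k'+\rho^*}$ the {\it probe} of the ring. Ports $k'-1$ and $k'-2$ unanimously say $\ep_{k'-1}$ and $\ep_{k'-2}$. In port $k'$, the group $G_{51k'+2s}$ says $\ep_{k'}$ if $2s<\rho$, and the opposite if $2s>\rho$. We deduce:
\begin{itemize}
\item[(F3)] The input of the children is regular, and they are ready if $\rho\geq\rho^*$.
\item[(F4)] An active agent of a child is held if none of her neighbors in the probe says $\ep_{k'}$. (This forces $\rho\leq\rho^*$.)
\item[(F5)] At a checkpoint, the load of a probe agent is at its target if and only if all her active neighbors in the children have switched.
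\end{itemize}

Put $k_\ell=\lfloor k/51^\ell\rfloor$. We say that the tree is {\it coherent at $k$} if:
\begin{itemize}
\item[(C1)] every unit at depth $\ell$ is in position $k_\ell$;
\item[(C2)] whenever a probe agent at depth $\ell$ says $\ep_{k_{\ell+1}}$, all her active neighbors in the children have switched.
\end{itemize}
The input of the root is {\it admissible} if it is regular and every unswitched active agent of the root is held.

\begin{Lemma}\label{le:tree}
Suppose that the tree is coherent at $k$. If the root is complete, then the tree is also coherent at $k+1$, and every unit whose position increases has no switched agent in its new position. If the input of the root is admissible, then:
\begin{enumerate}
\item[(a)] The switched agents of a ready unit are content.
\item[(b)] The tree is still coherent at $k$ after any set of agents is called.
\item[(c)] If the root is ready and incomplete, some unswitched active agent prefers to switch, and she belongs to the root or to a child of a ring at a checkpoint.
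\end{enumerate}
\end{Lemma}
\begin{proof}
When $k$ increases by one, $k_{\ell+1}$ increases only if $\rho=50>\rho^*$ at depth $\ell$. In that case (C2) shows that all units at depth $\ell+1$ are complete. This gives (C1) at $k+1$. If $k_{\ell+1}$ is unchanged, so is condition (C2) at depth $\ell$. If it increases, the new $\rho$ is 0 and the condition is void.

Now assume admissibility. By (F3), Lemma~\ref{le:unit} applies to all units. By (C2) and (F4), every unswitched active agent in the tree is held. Statement (a) follows from Lemma~\ref{le:unit}(ii), using (C2) and (F5) at a checkpoint.

For (b), Lemma~\ref{le:unit}(i) preserves (C1). Let $u$ be a probe agent who says $\ep_{k'}$ after the call, and let $v$ be an active neighbor of $u$ in a child. If $u$ said $\ep_{k'}$ before the call, then $v$ had switched by (C2). Otherwise $u$ was active at a checkpoint and held, so $v$ had switched by Lemma~\ref{le:unit}(iii) and (F5). In both cases $\rho\geq\rho^*$, so the child was ready, and $v$ keeps her opinion by (a).

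For (c), start at the root. As long as the current unit is at a checkpoint and has an incomplete child, move to that child, which is ready by (F3). We stop at a ready incomplete unit which is not at a checkpoint or has all its children complete. Apply Lemma~\ref{le:unit}(ii) and (F5).
\end{proof}

\subsection{The motor}

The anti-conformists form two {\it pairs} $\{a_p,b_p\}$, $p\in\ZZ_2$. The conformists of the motor form twelve {\it blocks} $B_j$ and twelve single {\it markers} $\pi_j$, $j\in\ZZ_{12}$. Put
\[
w_{2i}=26+i,\qquad w_{2i+1}=4+i,\qquad\text{so that } w_{i+1}=w_{i-1}+1.
\]
Each block has layers $1,\ldots,45$ of sizes $w_1,\ldots,w_{45}$. Consecutive layers are joined, and there are no links inside a layer. Layer 1 is the {\it gate} and layer 45 is the {\it head}. Note that $w_1=4$, $w_2=27$, $w_3=5$, $w_{44}=48$ and $w_{45}=26$. The remaining links are as follows.
\begin{itemize}
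\item Layers $2,\ldots,45$ of every block are joined to both pairs. The gate of $B_j$ is joined to pair $j$.
\item The marker $\pi_j$ is joined to $B_j$, to the head of $B_{j-5}$, and to pair $j+1$.
\item If $j\not\equiv1\pmod4$, the gate of $B_j$ is joined to the head of $B_{j-1}$. The gate of $B_{4i+1}$ is joined to one agent of the head of $B_{4i}$.
\item The agents of color $2i$ of the root are joined to the gate of $B_{4i+1}$ and to 20 agents of the head of $B_{4i}$.
\end{itemize}
In any position of the root, the number of `yes' of a given color lies between 625 and 650. We omit the constant 625 from the counts of motor agents linked to the root, and it must be added to their thresholds below. The {\it feed} of $B_j$ is the count that an agent of its gate receives from $B_{j-1}$ and the root. It lies in $[0,26]$. The thresholds are:
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
gate & layer $i$, $2\leq i\leq44$ & head & marker\\ \hline
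28 & $w_{i-1}+3$ & 40 & $|B_j|+27$\\ \hline
\end{tabular}
\end{center}
Let $Q=|B_j|-4$, and let $\sigma_p$ be the number of `yes' seen by each member of pair $p$. Agent $a_p$ prefers `yes' if and only if $\sigma_p\leq5Q+8$. Agent $b_p$ prefers `yes' if and only if $\sigma_p\leq6Q+12$.

Outside layer 44, a head agent sees at most $4+2+4+25=35$ `yes', coming from the pairs, the markers, the next gate and the root. Hence she prefers the opinion of layer 44 whenever that layer is unanimous.

For $j\geq0$ we define two {\it phases}.
\begin{description}
\item[Rise $j$.] The blocks $B_{j-5},\ldots,B_{j-1}$ say `yes', and $B_j$ is free. All other blocks and all markers say `no'. Agent $a_{j+1}$ says `no' and $b_{j+1}$ says `yes'. The phase starts with $B_j$ saying `no', and ends when $\pi_j$ changes to `yes'.
\item[Fall $j$.] The blocks $B_{j-4},\ldots,B_j$ say `yes', and $B_{j-5}\cup\{\pi_j\}$ is free. All other blocks and markers say `no'. Agent $a_{j+1}$ says `no' and $b_j$ says `yes'. The phase starts with the free set saying `yes', and ends when all of it says `no'.
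\end{description}
Table~\ref{tab} attaches a {\it counter} $k$ to each phase. The initial state $S_0$ is the start of Rise 0, with $a_0$ and $b_0$ saying `yes', every unit in position 0 with no agent switched, and all followers saying `no'.

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|}\hline
phase & free block & counter $k$ & input of color $k$ in the root\\ \hline
Rise $4i$ & $B_{4i}$ & $2i$ & between 0 and 20\\
Fall $4i$ & $B_{4i-5}$ & $2i$ & 20\\
Rise $4i+1$ $(*)$ & $B_{4i+1}$ & $2i$ & $20+\gamma$\\ \hline
Fall $4i+1$ & $B_{4i-4}$ & $2i+1$ & between 4 and 24\\
Rise $4i+2$ & $B_{4i+2}$ & $2i+1$ & 4\\
Fall $4i+2$ $(*)$ & $B_{4i-3}$ & $2i+1$ & $\gamma$\\
Rise $4i+3$ & $B_{4i+3}$ & $2i+1$ & 0\\
Fall $4i+3$ & $B_{4i-2}$ & $2i+1$ & 0\\ \hline
\end{tabular}
\caption{Phases of the motor; $\gamma$ is the number of `yes' in the gate of the free block}\label{tab}
\end{table}

\begin{Lemma}\label{le:motor}
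Along every path from $S_0$, the motor follows the order Rise 0, Fall 0, Rise 1, Fall 1, and so on, and the tree is coherent at the current counter. At any time, the current phase can be ended by at most $|N|$ single calls in the units, followed by a bounded number of single calls in the motor. Consequently $k\to\infty$ almost surely.
\end{Lemma}
\begin{proof}
We prove the first assertion by induction along the path in Steps 1--3, allowing arbitrary called sets.

\medskip
\noindent{\it Step 1: prescribed opinions persist.} In Rise $j$ we have
\[
\sigma_j=5Q+8+|S\cap B_j|,\qquad 5Q+12\leq\sigma_{j+1}\leq6Q+12.
\]
So $a_{j+1}$ prefers `no', both $b_0$ and $b_1$ prefer `yes', and $a_j$ prefers `yes' exactly when all of $B_j$ says `no'. In Fall $j$ we have
\[
5Q+12\leq\sigma_j\leq6Q+12,\qquad\sigma_{j+1}=5Q+8+|S\cap(B_{j-5}\cup\{\pi_j\})|.
\]
So, until the phase ends, both $a_0$ and $a_1$ prefer `no', $b_j$ prefers `yes', and $b_{j+1}$ prefers `no' exactly when the whole free set says `yes'. In both phases, the number $h$ of anti-conformists saying `yes' is 1, 2 or 3.

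A marker says `yes' only when its own block does. In a unanimous block, all agents outside the gate are therefore content. The gate of a `no' block can change only if its feed is 26 and both members of its pair say `yes'. A feed of 26 needs a `yes' in the preceding block. Among the prescribed blocks this leaves only $B_{j+1}$, but $a_{j+1}$ says `no'.

The gate of a `yes' block can change only if its feed is 0 and both members of its pair say `no'. A feed of 0 needs a `no' in the preceding block. Among the prescribed blocks this leaves only $B_{j-5}$ in Rise $j$ and $B_{j-4}$ in Fall $j$. They are protected by $b_{j+1}$ and $b_j$, respectively.

Finally, a marker $\pi_i$ can prefer `yes' only if both $B_i$ and $B_{i-5}$ contain a `yes'. All such blocks are among $B_{j-5},\ldots,B_j$, which forces $i\equiv j\pmod{12}$.

\medskip
\noindent{\it Step 2: each phase leads to the next.} In Rise $j$, the first change in $B_j$ occurs in the gate. It requires feed 26 and that $a_j,b_j$ say `yes'. From then on $b_j$ keeps saying `yes'. The marker $\pi_j$ sees $|S\cap B_j|+27$ `yes', so it changes only when all of $B_j$ says `yes'. At that time $B_j$ is content, as its feed is positive. The resulting state is thus a start of Fall $j$.

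In Fall $j$, the first change in $B_{j-5}$ occurs in the gate and requires feed 0. The first change in this block outside the gate occurs in layer 2. An agent there sees at least $5+h$ `yes' and has threshold 7, so $h=1$. Since $b_j$ says `yes', $a_j$ says `no' at that time, and she keeps doing so. The end of the phase is thus a start of Rise $j+1$.

\medskip
\noindent{\it Step 3: the tree stays coherent.} The colors $2i$, $2i-2\equiv2i+1$ and $2i-1$ of the root receive their inputs from $B_{4i}\cup B_{4i+1}$, $B_{4i-4}\cup B_{4i-3}$ and $B_{4i+4}\cup B_{4i+5}$, respectively. The third union says `no' in all eight phases of Table~\ref{tab}. The second says `yes' while $k=2i$, and the first says `yes' while $k=2i+1$. So the input of the root is regular, and the input of color $k$ is as shown in the table.

For a given $k$, the active agents of the root are held until the first change in the free gate during the phase marked $(*)$. By Step 2, this change requires feed 26 if $k$ is even and feed 0 if $k$ is odd. In these phases, this condition is equivalent to the root being complete. From the start of the marked phase until the counter increases, the root is ready. So once complete, it remains complete by Lemma~\ref{le:tree}(a). Hence the input is always admissible, and the counter increases only when the root is complete. Lemma~\ref{le:tree} now gives coherence.

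\medskip
\noindent{\it Step 4: every phase can be ended.} In an unmarked phase, the free block has feed 26 in a rise and feed 0 in a fall. In a marked phase, we obtain this by completing the root, using Lemma~\ref{le:tree}(c) repeatedly. The units concerned stay ready, so by (a) no switch in them is undone, and $|N|$ calls suffice. From now on, calling a layer means calling its members one by one.

Suppose that $b_0,b_1$ say `yes' and $a_0,a_1$ say `no'. We claim that the free block can be made unanimous. Since $w_{i+1}=w_{i-1}+1$, every layer $i\leq44$, including the gate, prefers the opinion of layer $i+1$ whenever the latter is unanimous. Call layer 44, which becomes unanimous because its members have the same neighbors. Then call the head, and then layers $43,\ldots,1$. This proves the claim.

In Rise $j$, first call $b_j$. If $a_j$ says `yes', then $h=3$, and calling layers $1,\ldots,45$ and $\pi_j$ turns them all to `yes'. If $a_j$ says `no', make the block unanimous. If it says `yes', call $\pi_j$. If it says `no', call $a_j$, who changes to `yes', and proceed as before.

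In Fall $j$, first call $a_j$. If $b_{j+1}$ says `no', then $h=1$, and calling layers $1,\ldots,45$ and $\pi_j$ turns them all to `no'. If $b_{j+1}$ says `yes', make the block unanimous and call $\pi_j$, who adopts the same opinion. If this opinion is `no', the phase has ended. Otherwise call $b_{j+1}$, who changes to `no', and proceed as before.

Since all singletons have positive probability, every phase ends almost surely.
\end{proof}

\subsection{Reduction to the majority rule}\label{ap:maj}

For an agent $i$ of a unit or of the motor, let $\xi_i=2\theta_i-1-d_i$. Link her to $\xi_i$ new agents who always say `no' if $\xi_i\geq0$, and to $-\xi_i$ new agents who always say `yes' otherwise. Her degree becomes odd. The majority rule, or the minority rule for an anti-conformist, then reproduces her former rule.

The new agents are conformists, provided separately for each unit and for the motor. If this part has $s$ agents, take two cliques of size $s+2+\max_i|\xi_i|$, one saying `yes' in $S_0$ and the other `no'. Discard a clique that is not used. Give each clique member of even degree a private neighbor with her opinion. A clique member has more neighbors in her clique than in the part it serves, so none of these agents ever changes. Followers already use the majority rule.

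We obtain a connected majority society satisfying (U), to which Lemma~\ref{le:motor} applies. Apart from followers, a unit of width $m$ contributes $O(m)$ agents, of degree at most $C_1m$ for an absolute constant $C_1$. The motor contributes $O(1)$ agents, of degree at most $C_1$.

\subsection{Proof of Theorem~\ref{th:four}}

Let $m$ be the largest power of 2 with $m\leq\min(\Delta/C_1,\sqrt n)$. Let $J$ be the least power of 2, possibly 1, with $50Jm^2\geq n$. Then $Jm^2\leq n$. Take a chain of rings of widths $1,2,4,\ldots,m$, and make the last one the top of a complete binary tree of rings of width $m$ with $J$ leaves. The depth $d$ of the leaves satisfies $2^d=Jm$. Let $F$ be the set of followers. Then $n\leq|F|=50Jm^2\leq50n$, and
\[
|N\setminus F|=O(Jm)=O(n/m)=O(n/\Delta+\sqrt n).
\]
This gives the bounds on size and degrees, and items 1 and 2.

Let $\cC$ be any absorbing class reachable from $S_0$. By (C1), the groups $G_0$ of all leaves say `yes' when $k_d\equiv1,\ldots,152$, and `no' when $k_d\equiv154,\ldots,305$, modulo 306. Let $T\subseteq F$. By Lemma~\ref{le:motor}, a path from $S_0$ into $\cC$ can be extended until $k_d\equiv154$. Call all followers, who then say `no'. Continue without calling followers until $k_d\equiv1$, and call the members of $T$. We reach a state of $\cC$ with $S\cap F=T$. This proves item 3.

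Now take the sequential law. By Step 4 of Lemma~\ref{le:motor}, completing the root in a marked phase takes expected time at most $|N|^2$. After that, and throughout an unmarked phase, there is always a sequence of at most $C_2$ calls that ends the phase, with $C_2$ an absolute constant. Such a sequence has probability at least $|N|^{-C_2}$. So the expected remaining length of a phase is always at most $n^{O(1)}$.

A full cycle of $k_d$ modulo 306 consists of $O(51^d)=O(n^6)$ phases. In each cycle, the groups $G_0$ of the leaves hold each opinion for at least $51^d\geq(\sqrt n/50)^5$ consecutive periods, since $k$ increases by at most one per period. For large $n$ this exceeds $2|N|\ln|N|$. Hence, conditionally on the past, all followers are called during such a stretch with probability at least $1/2$. Item 4 follows. \qed

\subsection{Proof of Theorem~\ref{th:univ}}

Give each of the $q$ cells a parent ring of width 1. Build the higher levels from rings of width 1, each with one or two children, halving the number of rings and rounding up until one root remains. There are $O(q)$ agents, all of bounded degree. Let $d$ be the depth of the cells.

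Choose $y_v^c\in U_v^c$, and let round $t$ consist of the periods with $6t\leq k_d\leq6t+5$. By Lemma~\ref{le:motor}, all rounds are almost surely finite. In round $t$, the only group of color 0 in cell $v$ that can contain a `yes' is $H_{6t}=U_v^{x^t_v}$. All these groups say `yes' when $k_d=6t+1$. This proves item 1.

Suppose that $x$ has period $p$. Extend any path from $S_0$ until the counter reaches a new multiple of $306\,p\cdot51^d$. At that moment all positions have just increased, so by Lemma~\ref{le:tree} every unit is in its initial state. The motor is at the start of Rise $j$ with $j\equiv0\pmod{12}$. Calling $a_0$ and $b_0$ yields $S_0$. Hence $S_0$ belongs to an absorbing class.

Conversely, suppose that $S_0$ belongs to an absorbing class. Then it is almost surely visited at arbitrarily large values of the counter. In $S_0$ all groups $V_v^{x_v}$ say `yes'. By (C1), at a late visit these must be the groups $H_{6t-2}$ for some common $t\geq1$. Thus $f^t(x)=x$, which proves item 2. \qed

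\end{document}
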